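# LOCAL ASYMPTOTICS FOR SPARSE GRID REGRESSION SPLINES AND CONFIDENCE REGIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression on sparse grid spline spaces of order $m$ in a fixed dimension $d\ge2$. The regression function has continuous mixed derivatives up to order $m$ in each variable. The design density is positive and need not be a product. Suppose that its modulus of continuity is $O(\log^{-a}(1/t))$ with $a=3d+3$, as holds for every Hölder density. Then the design affects the leading term of the bias not at all, and that of the variance only through its local value. We obtain explicit formulas for both, asymptotic normality, and confidence intervals whose length is of the univariate order up to logarithms. For normal errors we also obtain confidence bands and the minimax pointwise and uniform rates, including the logarithmic factors. The bias is a lacunary sum built from Bernoulli polynomials, and at a random point it is itself asymptotically mixed normal. Continuity of the density is not enough. For every $a<1/2$ there is a design under which, along a subsequence, the bias for a polynomial is inflated by more than any power of the logarithm and the coverage tends to zero.

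*AMS subject classifications.* Primary 62G08; secondary 62G15, 62G20, 41A15.

*Key words and phrases.* Regression splines, sparse grids, mixed smoothness, Bernoulli polynomial, Lebesgue constant, asymptotic normality, confidence band.

## 1. Introduction

Suppose that we observe

$$y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The $X_i$ are i.i.d. with density $q$ on $[0,1]^d$. The $\varepsilon_i$ are i.i.d., independent of the design, with mean 0 and variance $\sigma^2\in(0,\infty)$. The dimension $d\ge2$ is fixed. We seek confidence regions for $f$ that shrink, apart from logarithms, as fast as they do in one dimension.

Fix $m\ge1$. Let $S_l$ be the space of splines of order $m$ on $[0,1]$ with simple knots at the multiples of $2^{-l}$. For $m=1$ these are step functions, taken right-continuous at the interior knots. For $\mathbf l\in\{0,1,\dots\}^d$ put $|\mathbf l|=l_1+\dots+l_d$. The sparse grid space of level $L$ is

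$$V_L=\sum_{|\mathbf l|\le L}S_{l_1}\otimes\cdots\otimes S_{l_d}.$$

Its dimension is $K\asymp2^LL^{d-1}$, against order $2^{dL}$ for the full tensor product. The estimator $\hat f$ minimizes $\sum_i(y_i-v(X_i))^2$ over $v\in V_L$.

In one dimension, Zhou, Shen and Wolfe (1998) showed that the bias of a regression spline is a scaled Bernoulli polynomial, whatever the positive continuous design density. They used an approximation of Barrow and Smith (1978), and went on to derive normal limits and confidence regions. Huang (2003) proved that projections onto locally supported spline bases are bounded in the supremum norm for any density bounded above and below. Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015) gave general theories that take such a bound as their input. Cattaneo, Farrell and Feng (2020) obtained bias expansions and bands for partitioning estimators. These include full tensor products, whose rate is $n^{-m/(2m+d)}$.

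Sparse grids go back to Smolyak (1963); see Bungartz and Griebel (2004). Under mixed smoothness, they and related methods achieve nearly univariate rates in mean square [Lin (2000), Lippert, Potts and Ullrich (2023), Zhang and Simon (2023)]. Much less is known locally. Cho and Liu (2026) construct intervals for tensor product smoothing splines under a supersmoothness condition. Van der Laan (2023) puts forward pointwise normality and uniform rates, up to powers of $\log n$, for the spline sieves behind the highly adaptive lasso. Results of that type hinge on a supremum norm bound for the projection of $f$ onto the working model.

For $V_L$ such a bound is elementary if $q$ is uniform. For a general $q$ the projection does not factor. Moreover, the basis functions live on long thin boxes that cross one another, so the Gram matrix is far from banded. To our knowledge, the only bound available for general designs has been that of Newey (1997), which loses a factor $K^{1/2}$.

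We show that this loss disappears under a logarithmic continuity condition on $q$. In fact, the weighted and unweighted projections then agree to leading order, and a complete local theory follows. We also show that a condition of this kind is needed: the design assumptions of Zhou, Shen and Wolfe and of Huang are both insufficient, even for $f(x)=x_1^m$. Finally, the Bernoulli bias has a feature that is absent in one dimension. Contributions from different grids cancel, so that at almost every point the usual interval is valid at the level of smoothing that gives the minimax rate.

Section 2 treats the bias and variance and states the counterexample. Section 3 contains the normal limits. Section 4 concerns confidence regions and optimal rates. All proofs are in Section 5.

## 2. Asymptotic bias and variance

Let $\Pi_l$ be the $L_2[0,1]$ projection onto $S_l$, with $\Pi_l=0$ for $l<0$. Put $\Delta_l=\Pi_l-\Pi_{l-1}$ and $\Delta_{\mathbf l}=\Delta_{l_1}\otimes\cdots\otimes\Delta_{l_d}$. The projection onto $V_L$ for Lebesgue measure is $P_L=\sum_{|\mathbf l|\le L}\Delta_{\mathbf l}$. Write $\kappa_L(x)$ for the diagonal of its kernel, and $P_{L,q}$ for the projection onto $V_L$ in $L_2(q)$.

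We say that $q$ satisfies condition Q($a$) if $q_{\min}=\inf q>0$ and

$$|q(x)-q(x')|\le C_q\log^{-a}\big(2+\|x-x'\|_\infty^{-1}\big). \tag{2}$$

A positive Hölder continuous density satisfies Q($a$) for every $a$.

**THEOREM 2.1 (Stability of the projection).** *Under* Q($3d+3$) *there is a constant $C$ such that, for all $L\ge1$ and all bounded measurable $g$,*

$$\|P_{L,q}g-P_Lg\|_\infty\le CL^{d-2}\sup_{|\mathbf l|>L}\|\Delta_{\mathbf l}g\|_\infty,\qquad \|P_{L,q}g\|_\infty\le CL^{d-1}\|g\|_\infty. \tag{3}$$

For the statistical results, $L=L_n$ is nonrandom and

$$L\to\infty,\qquad 2^L=O(n^\gamma)\quad\text{for some }\gamma<1/2. \tag{4}$$

This covers all the optimal choices below. Let $C^m_{\rm mix}$ consist of the functions whose derivatives of order at most $m$ in each variable are continuous. Its norm is the largest supremum norm of these derivatives, and $\mathcal F$ denotes its unit ball. Put $f^{[m]}=\partial_1^m\cdots\partial_d^mf$. Let $\bar f(x)$ and $s_n^2(x)$ be the mean and variance of $\hat f(x)$ given the design.

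Let $\bar B_m$ be the 1-periodic extension of the Bernoulli polynomial $B_m$ from $[0,1)$. Define

$$\beta(u)=\frac{2^m\bar B_m(u/2)-\bar B_m(u)}{m!},\qquad 
b_L(x)=-f^{[m]}(x)\sum_{\substack{|\mathbf l|>L\\ \min_j l_j\ge1}}2^{-m|\mathbf l|}\prod_{j=1}^d\beta(2^{l_j}x_j). \tag{5}$$

**THEOREM 2.2 (Asymptotic bias and variance).** *Assume* Q($3d+3$), (4) *and $f\in C^m_{\rm mix}$. Then $\|\bar f-f\|_\infty=O_p(2^{-mL}L^{d-1})$, uniformly over $f\in\mathcal F$. For each $x\in(0,1)^d$,*

$$\bar f(x)-f(x)=b_L(x)+o_p(2^{-mL}L^{d-1}). \tag{6}$$

*If $f^{[m]}$ is Hölder continuous, the remainder in* (6) *is $O_p(2^{-mL}L^{d-2})$. Uniformly in $x\in[0,1]^d$,*

$$s_n^2(x)=\frac{\sigma^2\kappa_L(x)}{n\,q(x)}\{1+O_p(L^{-1})\},\qquad \kappa_L(x)\asymp K. \tag{7}$$

**REMARK 1.** If we put $d=1$ in (5), the sum telescopes and gives $-f^{(m)}(x)2^{-mL}\bar B_m(2^Lx)/m!$, the bias found by Zhou, Shen and Wolfe (1998). For $d\ge2$, about $L^{d-1}$ terms have comparable size. If $m$ is even and $x$ has dyadic rational coordinates, nearly all of them have the same sign. Then $b_L(x)$ has exact order $2^{-mL}L^{d-1}$, provided $f^{[m]}(x)\ne0$. At typical points the terms cancel, as Theorem 3.2 describes.

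**THEOREM 2.3 (Instability for rough designs).** *Let $f(x)=x_1^m$. There is a point $x^*\in(0,1)^d$ such that the following hold for every infinite set $\mathcal L$ of levels.*

(a) *For each $\delta>0$ there are $\epsilon>0$ and a density $q$ with $\|q-1\|_\infty\le\delta$ such that, for infinitely many $L\in\mathcal L$,*

$$|P_{L,q}f(x^*)-f(x^*)|\ge2^{-(m-\epsilon)L}.$$

(b) *For each $a\in(0,1/2)$ there is a density satisfying* Q($a$) *such that, for infinitely many $L\in\mathcal L$,*

$$|P_{L,q}f(x^*)-f(x^*)|\ge2^{-mL}\exp(L^{1-2a}/4).$$

**REMARK 2.** The boundary between stability and instability thus lies on the logarithmic scale (2), between $a=1/2$ and $a=3d+3$. We do not determine the critical exponent. The instability is reminiscent of Rakhmanov's (1980) solution of Steklov's problem for orthogonal polynomials, but the construction is different.

## 3. Asymptotic normality

By Theorem 2.2, the ratio of squared bias to variance is at most of order

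$$\tau_n=nL^{d-1}2^{-(2m+1)L}.$$

**THEOREM 3.1 (Normality of the estimator).** *Under the assumptions of Theorem* 2.2, *suppose that $\tau_n=O(1)$. Then, for each $x\in(0,1)^d$,*

$$\frac{\hat f(x)-f(x)-b_L(x)}{s_n(x)}\to_dN(0,1).$$

At most points the bias is smaller than its worst case by a factor $L^{(d-1)/2}$. On this finer scale $b_L$ is still the leading term, and it obeys a central limit theorem of its own.

**THEOREM 3.2 (Normality of the bias).** *Under the assumptions of Theorem* 2.2,

$$\|\bar f-f-b_L\|_2=o_p(2^{-mL}L^{(d-1)/2}). \tag{8}$$

*Let $U$ have a density on $[0,1]^d$ and be independent of the data. Then*

$$\frac{\bar f(U)-f(U)}{2^{-mL}L^{(d-1)/2}}\to_d\nu f^{[m]}(U)Z,\qquad 
\nu^2=\frac{(4^m-1)^{d-1}}{(d-1)!}\left(\frac{|B_{2m}(0)|}{(2m)!}\right)^d,$$

*where $Z$ is standard normal and independent of $U$.*

**REMARK 3.** Nychka (1988) explained the average coverage of smoothing spline intervals by treating the bias at a random point as a centered error. For sparse grids, Theorem 3.2 identifies the limit law of that error. It is a multilinear relative of Kac's (1946) theorem on sums $\sum_l g(2^lu)$.

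## 4. Confidence regions

Let $\alpha\in(0,1)$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. We first take $\sigma$ to be known.

**THEOREM 4.1 (Confidence interval).** *Under the assumptions of Theorem* 2.2, *the coverage of $f(x)$ by*

$$\hat f(x)\pm z_{\alpha/2}s_n(x) \tag{9}$$

*tends to $1-\alpha$ in each of the following cases.*

(a) *$\tau_n\to0$. The convergence is then uniform in $x\in[0,1]^d$ and $f\in\mathcal F$.*

(b) *$\tau_n=O(1)$, and $x$ lies outside a Lebesgue null set that depends only on $m$ and $d$.*

For normal errors, let $c_n(\alpha)$ be the $1-\alpha$ quantile of $\sup_x|\hat f(x)-\bar f(x)|/s_n(x)$ given the design. It depends only on the observed design points, and it can be simulated by fitting pure noise.

**THEOREM 4.2 (Confidence band).** *Under the assumptions of Theorem* 2.2, *suppose that the errors are normal and $L\tau_n\to0$. Then $c_n(\alpha)=O_p(L^{1/2})$ and, uniformly over $f\in\mathcal F$,*

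$$\Pr\{|\hat f(x)-f(x)|\le c_n(\alpha)s_n(x)\text{ for all }x\in[0,1]^d\}\to1-\alpha. \tag{10}$$

Both regions need at most logarithmic undersmoothing. To state the optimal rates, put

$$r_n=n^{-m/(2m+1)}(\log n)^{(m+1)(d-1)/(2m+1)},\qquad r_n^*=r_n(\log n)^{m/(2m+1)}.$$

**THEOREM 4.3 (Optimal rates).** *Assume* Q($3d+3$) *and normal errors, and fix $x\in[0,1]^d$. Uniformly over $\mathcal F$, we have $\hat f(x)-f(x)=O_p(r_n)$ if $\tau_n\asymp1$, and $\|\hat f-f\|_\infty=O_p(r_n^*)$ if $\tau_n\asymp L$. There is $c>0$ such that, for large $n$, every estimator $\tilde f$ satisfies*

$$\sup_{f\in\mathcal F}\Pr\{|\tilde f(x)-f(x)|\ge cr_n\}\ge c,\qquad 
\sup_{f\in\mathcal F}\Pr\{\|\tilde f-f\|_\infty\ge cr_n^*\}\ge c.$$

**THEOREM 4.4 (Loss of coverage).** *Let $a\in(0,1/2)$ and $f(x)=x_1^m$. Suppose that* (4) *holds and that $\tau_n\ge L^{-A}$ for some constant $A$. Then there is a density satisfying* Q($a$) *for which the coverage of* (9) *at $x^*$ tends to zero along a subsequence. For normal errors the same is true of the band in* (10).

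**REMARK 4.** Theorems 4.1 and 4.2 remain valid when $\sigma$ is replaced by the residual standard deviation $\hat\sigma$. Indeed, $\hat\sigma$ differs from $(n^{-1}\sum\varepsilon_i^2)^{1/2}$ by $O_p\{(K/n)^{1/2}+\|f-P_Lf\|_2\}$. It is therefore consistent. For normal errors $\hat\sigma-\sigma=o_p(L^{-1})$, which changes the critical value by $o_p(L^{-1/2})$. This is negligible by (25) below.

## 5. Proofs of theorems

Positive constants $c$ and $C$ may change from line to line and never depend on $n$ or $L$. For matrices, $\|\cdot\|$ is the operator norm on $\ell_2$.

Consider a mesh whose intervals have lengths between $2^{-l}$ and $2^{1-l}$. The Lebesgue Gram matrix of its B-splines has eigenvalues of exact order $2^{-l}$ [de Boor (1978)]. The $(i,k)$ entry of its inverse is at most $C2^le^{-c|i-k|}$ in absolute value [Demko (1977); compare Lemmas 6.2 and 6.3 of Zhou, Shen and Wolfe (1998)]. Hence the kernel of $\Pi_l$ satisfies

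$$|\Pi_l(u,u')|\le C2^le^{-c2^l|u-u'|},\qquad \Pi_l(u,u)\ge c2^l. \tag{11}$$

In particular, the $\Pi_l$ are uniformly bounded on $L_1$ and on $L_\infty$.

We use the orthonormal spline system $\{\psi_i\}$ of Ciesielski (1975). Each index $i$ has a level $l(i)$ and a center $t_i$. Level 0 consists of $m$ orthonormal polynomials, with center 0. At level $l\ge1$, the odd multiples $t_i$ of $2^{-l}$ are inserted as knots one at a time, and $\psi_i$ spans the new orthogonal direction. It is proportional to the representer of the jump of the $(m-1)$th derivative at $t_i$. That functional involves at most $m+1$ B-splines, so the bounds above give

$$|\psi_i|\le C2^{l(i)/2}E_i^2,\qquad E_i(u)=\exp(-c2^{l(i)}|u-t_i|). \tag{12}$$

For $I=(I_1,\dots,I_d)$ put $\psi_I=\psi_{I_1}\otimes\cdots\otimes\psi_{I_d}$ and $|I|=\sum_jl(I_j)$. The $\psi_I$ with $I\in\Lambda=\{I:|I|\le L\}$ form an orthonormal basis of $V_L$. Collect them in a vector $\Psi(x)$, so that $\kappa_L=|\Psi|^2$. Let $G$ be the infinite matrix with entries $\int q\psi_J\psi_{J'}$, and let $G_\Lambda$ be its restriction to $\Lambda$. The spectra of both lie in $[q_{\min},\sup q]$.

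The first lemma takes the place of the band matrix argument. Its proof conjugates $G$ by a diagonal weight, as in Combes and Thomas (1973). The spatial part of the weight is of the two-microlocal type studied by Jaffard and Meyer (1996). The other part uses a distance between indices that ignores the coordinates in which they agree.

**LEMMA 5.1.** *Under* Q($3d+3$), *for bounded $g$ and $|\mathbf l|\le L$,*

$$\|\Delta_{\mathbf l}(P_{L,q}g-P_Lg)\|_\infty\le C\big(1+\min_jl_j+L-|\mathbf l|\big)^{-3}\sup_{|\mathbf l'|>L}\|\Delta_{\mathbf l'}g\|_\infty.$$

**PROOF.** Define $\varrho(J,J)=0$ and, for $J\ne J'$,

$$\varrho(J,J')=\max\{l(J_j)\vee l(J'_j):\ J_j\ne J'_j\}.$$

If $J_j\ne J_j''$, then $J_j'$ either differs from both or equals one of them. It follows that

$$\varrho(J,J'')\le\varrho(J,J')\vee\varrho(J',J''). \tag{13}$$

Fix $I\in\Lambda$ with level vector $\mathbf l$, and an integer $N\ge1$ to be chosen. Put $\xi_j=t_{I_j}$ and

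$$\lambda_j(i)=\min\{2^{-N},\,2^{-l(i)}+|t_i-\xi_j|\},\qquad 
W_J=\{N\vee\varrho(I,J)\}^{-(d+3)}\prod_j\lambda_j(J_j)^{-1/2}.$$

Let $W$ be the diagonal matrix with entries $W_J$. We claim that

$$\|WGW^{-1}-G\|\le CN^{-d/2}, \tag{14}$$

with $C$ independent of $I$ and $N$.

If $\varrho(J,J')\le N$, then $W_J=W_{J'}$. This follows from (13) and from the fact that $\lambda_j(i)=2^{-N}$ when $l(i)\le N$. Such entries do not contribute to (14). For $R=N,2N,4N,\dots$, let $G^{(R)}$ retain the entries of $G$ with $R<\varrho(J,J')\le2R$.

For such an entry, there is a coordinate $j$ in which $J_j\ne J'_j$ and one of these two indices, say $i$, has level greater than $R$. If the $j$th argument of $q$ is frozen at $t_i$, the integral defining the entry vanishes by orthogonality. Also,

$$\log^{-a}(2+|u-t_i|^{-1})\,E_i(u)\le C\{1+l(i)\}^{-a}, \tag{15}$$

as one sees by separating the cases $|u-t_i|\le2^{-l(i)/2}$ and $|u-t_i|>2^{-l(i)/2}$. By (13), the first factor of $W_J$ is at most $(2R)^{d+3}$ times that of $W_{J'}$. Hence $WG^{(R)}W^{-1}$ is dominated entrywise, in absolute value, by

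$$CR^{-2d}\bigotimes_{j=1}^d(\mathrm{Id}+M_j),\qquad 
M_j(i,i')=\Big(\frac{\lambda_j(i')}{\lambda_j(i)}\Big)^{1/2}2^{\{l(i)+l(i')\}/2}\int E_iE_{i'},$$

where $M_j(i,i')$ is set to zero unless both levels are at most $2R$.

Apply Schur's test to $M_j$ with $h_i=2^{-l(i)/2}\lambda_j(i)^{-1/2}$. The sum of the $E_{i'}$ over one level is bounded, and $\int E_i\le C2^{-l(i)}$. Thus $\sum_{i'}M_j(i,i')h_{i'}\le CRh_i$. For the column sums, put $F(u)=2^N+(2^{-2R}+|u-\xi_j|)^{-1}$. Since

$$2^{-l}+|u-\xi_j|\le(2^{-l}+|t_i-\xi_j|)(1+2^l|u-t_i|),$$

we have $\sum_{l(i)=l}E_i/\lambda_j(i)\le CF$ for each $l\le2R$. Direct integration gives $2^{l(i')}\int E_{i'}F\le CR/\lambda_j(i')$. Therefore $\sum_iM_j(i,i')h_i\le CR^2h_{i'}$, and $\|M_j\|\le CR^{3/2}$.

We conclude that $\|WG^{(R)}W^{-1}\|\le CR^{-d/2}$. The same bound holds for $\|G^{(R)}\|$, because each finite principal submatrix is symmetric and so has norm equal to its spectral radius. Summing over $R$ proves (14).

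Now fix $N$ so that the right side of (14) is at most $q_{\min}/2$. Then $WGW^{-1}$ is bounded, and its restriction to $\Lambda$ has an inverse of norm at most $2/q_{\min}$. Let $\theta$ be the coefficient vector of $g-P_Lg$. The function $P_{L,q}g-P_Lg=P_{L,q}(g-P_Lg)$ has coefficient vector $\theta^*=G_\Lambda^{-1}(G\theta)_\Lambda$. Since $W_I\ge c2^{|I|/2}$,

$$2^{|I|/2}|\theta^*_I|\le C|W\theta|\le C\Big(\sum_{J\notin\Lambda}W_J^22^{-|J|}\Big)^{1/2}\sup_{|\mathbf l'|>L}\|\Delta_{\mathbf l'}g\|_\infty. \tag{16}$$

For each level $l$ we have $\sum_{l(i)=l}2^{-l}/\lambda_j(i)\le C(1+l)$. The single index $i=I_j$ contributes at most $2^N$. Thus

$$\sum_{\varrho(I,J)\le R}2^{-|J|}\prod_j\lambda_j(J_j)^{-1}\le C(1+R)^{2d}.$$

Summation over dyadic ranges of $\varrho$ gives $\sum_{\varrho(I,J)\ge R}W_J^22^{-|J|}\le C(1+R)^{-6}$. Finally, every $J\notin\Lambda$ satisfies $\varrho(I,J)\ge\min_jl_j$ and $\varrho(I,J)\ge(L-|\mathbf l|)/d$. Insert these facts in (16) and use (12). □

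**PROOF OF THEOREM 2.1.** At most $CL^{d-2}$ vectors with $|\mathbf l|\le L$ share given values of $\min_jl_j$ and $|\mathbf l|$. Since $\sum_{i,k\ge0}(1+i+k)^{-3}<\infty$, Lemma 5.1 gives the first inequality. The second follows from the first, (11) and

$$P_L=\sum_{l_2+\dots+l_d\le L}\Pi_{L-l_2-\dots-l_d}\otimes\Delta_{l_2}\otimes\cdots\otimes\Delta_{l_d}. \tag{17}$$

□

**LEMMA 5.2.** *For $l\ge1$ and $g\in C^m[0,1]$ we have $\Delta_lg(u)=2^{-ml}\int R_l(u,t)g^{(m)}(t)\,dt$, where*

$$|R_l(u,t)|\le C2^le^{-c2^l|u-t|},\qquad 
\int R_l(u,t)\,dt=\beta(2^lu)+O\big(e^{-c2^l\min(u,1-u)}\big).$$

*Consequently, $\|\Delta_{\mathbf l}f\|_\infty\le C2^{-m|\mathbf l|}$ for all $f\in\mathcal F$ and all $\mathbf l$.*

**PROOF.** The operator $\Delta_l$ annihilates polynomials of degree less than $m$. Taylor's formula therefore gives the representation, with

$$R_l(u,t)=2^{ml}\Delta_l[(\cdot-t)_+^{m-1}](u)/(m-1)!.$$

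For $u\le t$ the bound follows from (11). For $u>t$, first subtract the polynomial $(\cdot-t)^{m-1}$.

The function $u^m-2^{-ml}\bar B_m(2^lu)$ belongs to $S_l$. Also, $\bar B_m(2^l\cdot)$ is orthogonal to every B-spline with distinct knots, because $B_m$ has mean zero and the translates of such a B-spline sum to one. Only boundedly many B-splines at each end remain. By Demko's bound,

$$(\mathrm{Id}-\Pi_l)u^m=2^{-ml}\big\{\bar B_m(2^lu)+O(e^{-c2^l\min(u,1-u)})\big\}.$$

Subtract this from the same identity at level $l-1$ and divide by $m!$. This gives the formula for $\int R_l$. For the last assertion, apply the representation in each coordinate with $l_j\ge1$ and (11) in the others. □

**LEMMA 5.3.** *Suppose only that $q$ is bounded away from* 0 *and* $\infty$ *and that* (4) *holds. Then, uniformly in $x$ and in $f\in\mathcal F$:*

(a) *$\kappa_L(x)\asymp K$, and $s_n^2(x)=n^{-1}\sigma^2\Psi(x)'G_\Lambda^{-1}\Psi(x)\{1+o_p(L^{-1})\}$.*

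(b) *$\|\bar f-P_{L,q}f\|_\infty=o_p(2^{-mL})$.*

(c) *$\{\hat f(x)-\bar f(x)\}/s_n(x)\to_dN(0,1)$.*

(d) *For normal errors, the conditional mean of $\sup_x|\hat f(x)-\bar f(x)|/s_n(x)$ is at most $CL^{1/2}$ with probability tending to one.*

**PROOF.** We have $\kappa_L(x)=\sum_{|\mathbf l|\le L}\prod_j\Delta_{l_j}(x_j,x_j)$, a sum of nonnegative terms. It is at most $CK$ by (11). Also by (11), there is a fixed $k$ such that $\Pi_l(u,u)-\Pi_{l-k}(u,u)\ge c2^l$. Consider the boxes of levels $\prod_j(N_j-k,N_j]$, where the $N_j\ge0$ are multiples of $k$ and $L-k<\sum N_j\le L$. They are disjoint, there are at least $cL^{d-1}$ of them, and each contributes at least $c2^L$. Hence $\kappa_L\ge cK$.

Let $\hat G=n^{-1}\sum_i\Psi(X_i)\Psi(X_i)'$. The expected squared Frobenius norm of $\hat G-G_\Lambda$ is at most $CK^2/n$. By (4), this tends to zero faster than any power of $1/L$. In particular, $\hat f$ is unique with probability tending to one. Since $s_n^2=n^{-1}\sigma^2\Psi'\hat G^{-1}\Psi$, part (a) follows.

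Put $r=f-P_{L,q}f$. By Lemma 5.2, $\|r\|_2\le C\|f-P_Lf\|_2\le C2^{-mL}L^{(d-1)/2}$. Moreover,

$$\bar f-P_{L,q}f=\Psi'\hat G^{-1}n^{-1}\sum_i\Psi(X_i)r(X_i).$$

The summands are centered, so the supremum norm is $O_p(Kn^{-1/2}\|r\|_2)$. This proves (b).

Next, $\hat f(x)-\bar f(x)=\sum_ia_i\varepsilon_i$ with $a_i=n^{-1}\Psi(x)'\hat G^{-1}\Psi(X_i)$. With probability tending to one, $\max_i a_i^2/\sum_i a_i^2\le CK/n$ for all $x$. Lindeberg's theorem, applied conditionally along any sequence of points, gives (c).

An element of $V_L$ is a polynomial of bounded degree on each of $2^{dL}$ cubes. Its supremum norm is therefore at most $C$ times its largest absolute value on a fixed set of $m^d2^{dL}$ points. The Gaussian maximal inequality and (a) give (d). □

**PROOF OF THEOREM 2.2.** By Theorem 2.1 and Lemmas 5.2 and 5.3(b),

$$\bar f-f=-\sum_{|\mathbf l|>L}\Delta_{\mathbf l}f+O_p(2^{-mL}L^{d-2})$$

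in the supremum norm. The uniform bound follows from Lemma 5.2.

Fix an interior point $x$. Terms with some $l_j=0$ contribute $O(2^{-mL}L^{d-2})$. For the others, Lemma 5.2 gives

$$\Big|2^{m|\mathbf l|}\Delta_{\mathbf l}f(x)-f^{[m]}(x)\prod_j\beta(2^{l_j}x_j)\Big|\le\epsilon_{\min_jl_j},$$

where $\epsilon_k\to0$. The decay is geometric if $f^{[m]}$ is Hölder continuous. Summation proves both forms of (6).

For the variance, put $D=G_\Lambda-q(x)\mathrm{Id}$. Then

$$G_\Lambda^{-1}=q(x)^{-1}\mathrm{Id}-q(x)^{-2}D+q(x)^{-2}DG_\Lambda^{-1}D.$$

Write $P_L(x,x')$ for the kernel of $P_L$. The vector $D\Psi(x)$ holds the coefficients of the projection of $\{q-q(x)\}P_L(x,\cdot)$ onto $V_L$. Hence

$$\big|\Psi(x)'G_\Lambda^{-1}\Psi(x)-\kappa_L(x)/q(x)\big|\le C\int|q(x')-q(x)|P_L(x,x')^2\,dx'.$$

Bound $|q(x')-q(x)|$ by $C\sum_j\log^{-a}(2+|x_j'-x_j|^{-1})$, with $a=3d+3$. In the term $j=1$, use (17) and integrate out the other coordinates by orthogonality. By (11) and the argument for (15), the result is at most

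$$C2^L\sum_{|\mathbf l|=L}(1+l_1)^{-a}\le C2^LL^{d-2}.$$

The other terms are symmetric. Lemma 5.3(a) now gives (7). □

The counterexample and the limit law for the bias both use the following observation.

**LEMMA 5.4.** *Let $\zeta$ be bounded with $\zeta(u+1)=-\zeta(u)$. Let $U$ be uniform on a dyadic interval of length $2^{-b}$, and put $Y=\sum_{l>b}a_l\zeta(2^lU)$ with $s^2=\sum a_l^2<\infty$. Then the summands are orthogonal, $EY^2=s^2\int_0^1\zeta^2$, and*

$$\Pr(|Y|>t)\le2\exp\{-t^2/(2s^2\|\zeta\|_\infty^2)\}.$$

**PROOF.** The variable $\zeta(2^lU)$ is a sign determined by the $l$th binary digit of $U$, multiplied by a function of the later digits. Read in decreasing order of $l$, the summands are bounded martingale differences. Apply Azuma's inequality to the finite sums and pass to the limit. □

The next lemma constructs a bad design for a single level. We first choose the desired residual and then find the density by separation.

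**LEMMA 5.5.** *Let $d=2$, write points as $(u,z)$, and put $\rho(u)=2^{mL}(\mathrm{Id}-\Pi_L)u^m$. There are constants $\eta_0,k,L_0,C$ and a point $u^*\in(0,1)$, depending only on $m$, with the following property. For $0<\eta\le\eta_0$ and $L\ge L_0$ there are $v_0\in V_L$ and a function $w$ such that, with $e=\rho+v_0$:*

(a) *$|w|\le C\eta\le1/2$, and $w$ has Lipschitz constant at most $C\eta2^L$.*

(b) *Both $v_0$ and $w$ vanish for $|z-1/2|>2^{k-L/2}$, and $w$ vanishes for $|z-1/2|\le2^{-L}$.*

(c) *$\int(1-w)ev=0$ for every $v\in V_L$.*

(d) *$e(u^*,1/2)\ge\eta\exp(\eta^2L/3)-C$.*

**PROOF.** The function $\rho$ is bounded uniformly in $L$ and is orthogonal to $S_L$. On each dyadic interval of length $2^{-L}$ it is a monic polynomial of degree $m$ in the variable $2^Lu$.

*Step 1: the residual.* Fix an integer $t$ with $2^t\ge2m$. More than $m$ B-splines with simple knots in $2^{-t}\mathbb Z$ are supported in $[0,1]$. Some nonzero combination $\zeta$ of them is therefore orthogonal to all polynomials of degree less than $m$. Extend it by $\zeta(u+1)=-\zeta(u)$, normalize so that $\|\zeta\|_\infty=1$, and choose $u^*\in(0,1)$ with $|\zeta(2u^*)|=1$. Put $\zeta_l(u)=\pm\zeta(2^lu)$, with the sign that makes $\zeta_l(u^*)\ge0$. Then $\zeta_l\in S_{l+t}$ and $\zeta_l\perp S_l$.

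The integer $k\ge2t$ will be fixed below. Until then, constants do not depend on it. Put $H=\lfloor L/2\rfloor$, and assume that $H+k<L$ and $k\eta^2\le1$. For $1\le b\le H+k$ define

$$T_b=\{z:|z-\tfrac12|\le2^{b-L}\},\qquad A_b=\{z:2^{b-L-1}<|z-\tfrac12|\le2^{b-L}\},\qquad \omega_b=e^{\eta^2(H-b)_+}.$$

Weights whose indices differ by at most $k$ have ratio at most 3.

For $l\le H$, let $\phi_l$ be the sum of the B-splines of $S_{L-l-t}$ that do not vanish identically on $T_l$. Then $0\le\phi_l\le1$, $\phi_l=1$ on $T_l$, and $\phi_l=0$ off $T_{l+2t}$. Set

$$v_0(u,z)=\eta\sum_{l=1}^H\omega_l\zeta_l(u)\phi_l(z).$$

This function lies in $V_L$ and has the support required in (b). Also, $e(u^*,1/2)\ge\eta\omega_1-C$, which gives (d) for $L\ge9$.

*Step 2: an upper bound for $|\int ev|$.* Fix $v\in V_L$. Let $\mu_b$ and $D_b$ be the integrals of $|v|$ and $|ev|$ over $[0,1]\times A_b$, and let $\Pi_l$ act on the variable $u$.

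As a function of $z$, $(\mathrm{Id}-\Pi_l)v$ belongs to $S_{L-l}$. This is where the sparse structure enters. It is thus a polynomial on each half of $T_l$, and its maximum there is bounded by $C$ times its mean absolute value on $A_l$. Since $\Pi_l$ is bounded on $L_1$,

$$\int_{[0,1]\times T_b}|(\mathrm{Id}-\Pi_l)v|\le C2^{b-l}\mu_l,\qquad 1\le b\le l\le H+k. \tag{18}$$

Now $\int\rho v=0$. In $\int\zeta_l\phi_lv$ we may replace $v$ by $(\mathrm{Id}-\Pi_l)v$. By (18), this integral is at most $C(\mu_l+\dots+\mu_{l+2t})$ in absolute value. Hence

$$\Big|\int ev\Big|\le C\eta\sum_{b=1}^{H+k}\omega_b\mu_b. \tag{19}$$

*Step 3: a lower bound for $\int|ev|$.* Fix $b\le H$ and put

$$Y=\eta\sum_{b+k<l\le H}\omega_l\zeta_l,\qquad s^2=1+\eta^2\sum_{b+k<l\le H}\omega_l^2.$$

Summing the geometric series shows that $s\ge c\omega_b$. For $z\in A_b$,

$$|e(u,z)-\rho(u)-Y(u)|\le3(2k+1)\eta\omega_b. \tag{20}$$

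Consider a dyadic interval of length $2^{-b-k}$, with normalized Lebesgue measure. Lemma 5.4 gives $\|\rho+Y\|_4\le Cs$ and $\|\rho+Y\|_2\ge cs-C$. On each dyadic interval of length $2^{-L}$, $Y$ has degree less than $m$ while $\rho$ is monic of degree $m$. Thus also $\|\rho+Y\|_2\ge c$, and the two lower bounds together give $\|\rho+Y\|_2\ge cs$.

By the Paley–Zygmund inequality, there is a set $\Gamma_b\subset[0,1]$ on which $|\rho+Y|\ge cs$ and which occupies a fixed positive fraction of every dyadic interval of length $2^{-b-k}$. If $k\eta$ is small enough, (20) gives $|e|\ge c\omega_b$ on $\Gamma_b\times A_b$.

A set occupying a fixed fraction of an interval carries a fixed fraction of the $L_1$ norm of any polynomial of degree less than $m$. Applying this to $\Pi_{b+k}v$, we obtain, for each $z$,

$$\int_{\Gamma_b}|v|\,du\ge c\int_0^1|v|\,du-2\int_0^1|(\mathrm{Id}-\Pi_{b+k})v|\,du.$$

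Integrate over $A_b$ and use (18). This yields

$$\omega_b\mu_b\le CD_b+C_12^{-k}\omega_{b+k}\mu_{b+k},\qquad b\le H. \tag{21}$$

For $H<b\le H+k$ we have $\omega_b=1$ and $\mu_b\le CD_b$. Indeed, $e(\cdot,z)$ is piecewise monic of degree $m$ in $2^Lu$. By compactness, $\int_0^1|p_1p_2|\ge c\|p_1\|_1\|p_2\|_1$ for polynomials of bounded degree.

Now fix $k$ with $C_12^{-k}\le1/2$, and then choose $\eta_0$ and $L_0$. Summing (21), we find $\sum_b\omega_b\mu_b\le C\sum_bD_b$. With $\Omega=[0,1]\times\bigcup_bA_b$, inequality (19) becomes

$$\Big|\int ev\Big|\le C\eta\int_\Omega|ev|,\qquad v\in V_L. \tag{22}$$

*Step 4: the density.* Let $\mathcal W$ be the set of functions on the unit square that vanish off $\Omega$, are bounded by 1, and have Lipschitz constant at most $2^L$. Up to a null set, $\Omega$ is a union of squares of side $2^{-L}$. On each of them $ev$ is a polynomial $p$ of bounded degree. Where $p\not\equiv0$, multiply $p/\|p\|_\infty$ by a small fixed bump, rescaled to the square, that is positive inside and vanishes on the boundary. This produces $w\in\mathcal W$ with $\int wev\ge c\int_\Omega|ev|$. By (22),

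$$\int ev\le C_2\eta\max_{w\in\mathcal W}\int wev,\qquad v\in V_L.$$

The functionals $v\mapsto C_2\eta\int wev$, $w\in\mathcal W$, form a compact convex subset of the dual of $V_L$. By the separation theorem, this set contains $v\mapsto\int ev$. Renaming $C_2\eta w$ as $w$, and decreasing $\eta_0$ if necessary, gives (a), (b) and (c). □

**PROOF OF THEOREM 2.3.** It suffices to take $d=2$. Indeed, integrating an element of $V_L$ over $x_3,\dots,x_d$ gives an element of the bivariate space. If $q$ and $f$ depend only on $(x_1,x_2)$, the two projections therefore coincide. Let $x^*=(u^*,1/2,\dots,1/2)$.

Choose $L_1<L_2<\cdots$ in $\mathcal L$. Let $\eta_j$ be a small constant for part (a), and let $\eta_j=L_j^{-a}$ for part (b). Take $e_j$ and $w_j$ from Lemma 5.5. If the levels grow fast enough, the $w_j$ have disjoint supports, and $e_j$ equals its term $\rho$ on the support of each earlier $w_i$. Put $q_0=1-\sum_jw_j$ and $q=q_0/\int q_0$.

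In case (a), $\|q-1\|_\infty\le\delta$ if the constant is small enough. In case (b), the modulus of continuity of $w_j$ at $h$ is at most

$$CL_j^{-a}\min(1,2^{L_j}h)\le C\log^{-a}(2+h^{-1}).$$

Since the supports are disjoint, Q($a$) holds.

At $L=L_j$, the difference $2^{mL}f-e_j$ lies in $V_L$. Thus $2^{mL}(f-P_{L,q}f)=e_j-P_{L,q}e_j$. By Lemma 5.5(c),

$$\|P_{L,q}e_j\|_\infty\le CK^{1/2}\|P_L(q_0e_j)\|_2\le CK^{1/2}\Big\{\Big\|P_L\Big(\rho\sum_{i<j}w_i\Big)\Big\|_2+\Big\|e_j\sum_{i>j}w_i\Big\|_2\Big\}. \tag{23}$$

Since $\Pi_L\rho=0$, (11) gives $\|\Pi_L(\rho g)\|_\infty\le C2^{-L}\mathrm{Lip}(g)$. As $V_L\subset S_L\otimes L_2$, the first term in braces is at most $2^{-L}$ times a constant determined by $L_1,\dots,L_{j-1}$. Note that $K^{1/2}2^{-L}\to0$. The second term tends to zero as $L_{j+1}\to\infty$, because the supports shrink.

We can therefore choose the levels successively so that (23) is at most 1 for every $j$. Both parts now follow from Lemma 5.5(d). □

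**PROOF OF THEOREM 3.1.** By (7), the remainder in (6) is $o_p(\tau_n^{1/2}s_n(x))$. Apply Lemma 5.3(c). □

**PROOF OF THEOREM 3.2.** The duplication formula for Bernoulli polynomials gives

$$m!\,\beta(u)=2^{m-1}\{\bar B_m(u/2)-\bar B_m((u+1)/2)\}.$$

Hence $\beta(u+1)=-\beta(u)$, and Lemma 5.4 applies to $\beta$. Also, $\beta$ is orthogonal to $\bar B_m$ on $[0,2]$. Since $\int_0^1(B_m/m!)^2=|B_{2m}(0)|/(2m)!$, it follows that

$$\int_0^1\beta^2=(4^m-1)|B_{2m}(0)|/(2m)!. \tag{24}$$

We first prove (8). By Lemma 5.1 and orthogonality, $\|P_{L,q}f-P_Lf\|_2=O(2^{-mL}L^{(d-2)/2})$. The same bound holds for the sum of those $\Delta_{\mathbf l}f$ with $|\mathbf l|>L$ and some $l_j=0$. In view of Lemma 5.3(b), it remains to compare the sum of the other $\Delta_{\mathbf l}f$, $|\mathbf l|>L$, with $-b_L$.

Both depend linearly on $f^{[m]}$, and both have $L_2$ norm at most $C2^{-mL}L^{(d-1)/2}\|f^{[m]}\|_\infty$. By the Weierstrass theorem we may assume that $f^{[m]}(x)=\prod_jg_j(x_j)$ with polynomials $g_j$. Put

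$$A_{j,l}=\int R_l(\cdot,t)g_j(t)\,dt,\qquad A'_{j,l}=g_j\,\beta(2^l\cdot).$$

Lemma 5.2 gives $\|A_{j,l}-A'_{j,l}\|_2\le C2^{-l/2}$. Expand $\prod_jA_{j,l_j}-\prod_jA'_{j,l_j}$ by changing one factor at a time. Fix the changed coordinate $j$ and its level $l_j$. Apart from bounded factors $g_i$, the sum over the other levels is orthogonal. With the weights $2^{-m|\mathbf l|}$, its norm is at most $C2^{-l_j/2}2^{-mL}L^{(d-2)/2}$. Summing over $l_j$ and $j$ proves (8).

Next let $U$ be uniform, and put

$$Z_L=L^{-(d-1)/2}\sum_{|\mathbf l|>L,\ \min_j l_j\ge1}2^{-m(|\mathbf l|-L)}Y_{\mathbf l},\qquad Y_{\mathbf l}=\prod_j\beta(2^{l_j}U_j).$$

Orthogonality and (24) give $EZ_L^2\to\nu^2$. At an arbitrarily small cost in $L_2$, uniformly in $L$, we may restrict the sum to $|\mathbf l|\le L+k$ and replace $\beta$ by an antiperiodic step function with steps of length $2^{-t}$. Here $k$ and $t$ are fixed. Then $Y_{\mathbf l}$ depends only on digits $l_j,\dots,l_j+t$ of each $U_j$. We show that every cumulant of order $p\ge3$ tends to zero.

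Given $\mathbf l^1,\dots,\mathbf l^p$, let $\pi_j$ be the partition of $\{1,\dots,p\}$ generated by linking $r$ and $r'$ whenever $|l_j^r-l_j^{r'}|\le t$. The joint cumulant of $Y_{\mathbf l^1},\dots,Y_{\mathbf l^p}$ is bounded. It vanishes if some $\pi_j$ has a singleton, since flipping one digit then reverses the sign of exactly one variable. It also vanishes, by independence, unless the join of $\pi_1,\dots,\pi_d$ has a single block.

We count the remaining tuples for given partitions. Each $\pi_j$ has at most $p/2$ blocks, and the levels in any one coordinate are determined by the others up to $O(1)$ choices.

- If some $\pi_j$ has fewer than $p/2$ blocks, eliminate a different coordinate. The count is $o(L^{p(d-1)/2})$.
- Otherwise all the partitions are pairings. Since $p\ge3$ and the join has one block, two of them differ, say $\pi_1$ and $\pi_2$. Coordinates $3,\dots,d$ allow $O(L^{p(d-2)/2})$ choices. Once these are made, one level in each block of $\pi_1\vee\pi_2$ determines the rest up to $O(1)$ choices. There are fewer than $p/2$ such blocks, so the count is again $o(L^{p(d-1)/2})$.

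Thus $Z_L\to_dN(0,\nu^2)$.

For fixed $b$, the terms with $\min_jl_j\le b$ are negligible in $L_2$. The others are independent of the first $b$ digits of every $U_j$. The limit therefore also holds conditionally on each dyadic cube. Approximating a density in $L_1$ by dyadic step functions, we obtain $(U,Z_L)\to_d(U,\nu Z)$ for any $U$ with a density. Together with (5), (8) and the symmetry of $Z$, this proves the theorem. □

**PROOF OF THEOREM 4.1.** Theorem 2.2 gives $\sup_x|\bar f(x)-f(x)|/s_n(x)=O_p(\tau_n^{1/2})$. Part (a) follows from Lemma 5.3(c).

For (b), fix $x_2,\dots,x_d$. The sum in (5), multiplied by $2^{mL}$, has the form $\sum_la_l\beta(2^lx_1)$ with $\sum a_l^2\le CL^{2d-3}$. By Lemma 5.4, it exceeds $L^{d-5/4}$ in absolute value on a set of measure at most $2\exp(-cL^{1/2})$. By the Borel–Cantelli lemma, it is $o(L^{d-1})$ outside a null set of points $x$ that depends only on $m$ and $d$. At all other interior points, $b_L(x)=o_p(s_n(x))$, and Theorem 3.1 applies. □

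**PROOF OF THEOREM 4.2.** We use Corollary 2.1 of Chernozhukov, Chetverikov and Kato (2014). It states that if $M<\infty$ is the supremum of the absolute value of a separable centered Gaussian process with unit variances, then

$$\sup_z\Pr(|M-z|\le\epsilon)\le4\epsilon(EM+1). \tag{25}$$

Apply this conditionally to $(\hat f-\bar f)/s_n$. Lemma 5.3(d) gives $EM=O_p(L^{1/2})$, and hence $c_n(\alpha)=O_p(L^{1/2})$. Replacing $\bar f$ by $f$ changes $M$ by at most $\sup_x|\bar f-f|/s_n=O_p(\tau_n^{1/2})$. The conditional coverage therefore differs from $1-\alpha$ by $O_p\{(L\tau_n)^{1/2}\}$. Take expectations. □

**PROOF OF THEOREM 4.3.** Both choices of $L$ satisfy (4). The bias is $O_p\{(\tau_nK/n)^{1/2}\}$. The stochastic error is $O_p\{(K/n)^{1/2}\}$ at a point and $O_p\{(LK/n)^{1/2}\}$ uniformly. Solving for $L$ gives the upper bounds.

The lower bounds use standard testing arguments. Choose a smooth $\chi$, supported in $[-1,1]$, with $\chi=1$ on $[-1/2,1/2]$ and $\int\chi=0$. For $z\in[0,1]^d$ put

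$$g_z(x)=2^{-mL}\sum_{|\mathbf l|=L,\ l_1\ge L/2}\ \prod_j\chi\big(2^{l_j}(x_j-z_j)\big).$$

For $0\le r\le m$, the sum $\sum_{l\ge0}2^{-(m-r)l}|\chi^{(r)}(2^lu)|$ is bounded. It is dominated by a geometric series if $r<m$, and it has at most one nonzero term if $r=m$. Thus $c_0g_z\in\mathcal F$ for a small constant $c_0$.

The functions $\chi(2^l\cdot)$ are orthogonal on $\mathbb R$. Hence

$$g_z(z)\asymp2^{-mL}L^{d-1},\qquad n\|g_z\|_2^2\le C\tau_n.$$

The Kullback–Leibler divergence between the data laws under $c_0g_z$ and under 0 is therefore at most $Cc_0^2\tau_n$.

When $\tau_n\asymp1$, the two-point bound [Tsybakov (2009), Theorem 2.2], with $z$ equal to the given point, proves the pointwise assertion. When $\tau_n\asymp L$, vary $z_1$ to obtain at least $c2^{L/2}$ functions with disjoint supports. For small $c_0$, each divergence is less than one tenth of the logarithm of their number. Theorem 2.5 of the same book proves the uniform assertion. □

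**PROOF OF THEOREM 4.4.** Apply Theorem 2.3(b) with $\mathcal L=\{L_n:n\ge1\}$, and consider those $n$ for which its inequality holds at $L_n$. By Lemma 5.3(b), the absolute bias at $x^*$ is at least $2^{-mL}\{\exp(L^{1-2a}/4)-o_p(1)\}$. By the other parts of that lemma, the stochastic error at $x^*$ and the half-widths of both regions are

$$O_p\{(LK/n)^{1/2}\}=O_p(2^{-mL}L^{d+A/2}).$$

The bias dominates, so both coverages tend to zero along this subsequence. □
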